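# Pruning Causal Graphs without Widening Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning removes variables that are not needed to identify a causal effect. When the effect is not identifiable, the data still confine it to an identified set, and the known pruning rules can enlarge this set. We give a polynomial-time graphical criterion under which pruning leaves the identified set unchanged. It applies to every acyclic graph with hidden variables, to several treatments and outcomes, and to observational data combined with experiments. The criterion is also necessary when the treatments have instruments. In an arbitrary graph it characterizes the prunings that remain lossless when instruments are added. With instruments and observational data, every violation of the criterion can turn nearly exact bounds into nearly vacuous ones.

## 1. Introduction

A causal graph and a data distribution restrict the possible values of a causal effect (Pearl, 2009). The effect is identifiable if only one value remains. Identifiability can be decided from the graph, both for observational data (Tian and Pearl, 2002; Shpitser and Pearl, 2006) and in the presence of experiments (Lee et al., 2019; Kivva et al., 2022). In general the remaining values form the *identified set*, whose extremes are the sharp bounds (Manski, 1990; Balke and Pearl, 1997). These bounds can be computed by polynomial programming, at a cost that grows quickly with the number of variables (Duarte et al., 2024).

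Tikka and Karvanen (2018) introduced pruning. Their Theorems 9 and 12 give sufficient conditions for removing variables that reach the outcome only through the treatments, or that are attached to the graph at one vertex. Tabell et al. (2026) extended these rules to several data sources. Both papers guarantee that identifiability is preserved. For a non-identifiable effect, this says nothing about how much information is lost.

Information can indeed be lost. Covariates may tighten instrumental variable bounds (Cai et al., 2007; Levis et al., 2023), and Jonzon et al. (2025) compare bounds with and without a covariate in several small graphs. For general graphs, Maringgele and Etesami (2026) and Bellot (2026) use the district factorization to reduce the bounding program. Their aims are to discard useless experiments and to recognize linear programs. To our knowledge, no earlier result characterizes the variables that can go unmeasured without changing the identified set.

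We give such a characterization. Certain districts of the pruned graph are *critical*, because they contain a factor of the effect that the data do not determine. The criterion is that **no pruned variable has an edge into a critical district**. It is sufficient in every graph, and necessary whenever the treatments have instruments. Sufficiency rests on the district factorization. Most of the work goes into necessity.

An example shows what is at stake. Consider the graph

$$I\to X\to Y\leftarrow Z,\qquad X\leftrightarrow Y .$$

Theorem 12 of Tikka and Karvanen (2018) removes $Z$. Let $I$, $Z$ and the confounder $U$ be independent and uniform modulo $m$, and let

$$X=I+U,\qquad Y=(Y_1,Y_2)=(U+Z,\,0).$$

Without $Z$, we see only that $I,X,Y_1$ are independent and uniform and that $Y_2=0$. A model with $X=U$, $Y_2=X-U$ and an independent $Y_1$ fits these data. It gives $Y_2=0$ probability $1/m$ under $\mathrm{do}(X=0)$.

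With $Z$, we also see that $I=X-Y_1+Z$. In any model that fits these data, two values of $I$ cannot give an individual the same treatment, since $Y_1$ and $Z$ would then be the same too. Each individual therefore receives $X=0$ under exactly one value of $I$, and $Y_2=0$ has probability one under $\mathrm{do}(X=0)$. We will show that, given instruments, every violation of the criterion admits an example of this kind, with a strictly positive distribution.

Section 2 gives the definitions and Section 3 introduces critical districts. The main results are in Section 4. Section 5 turns them into an algorithm, Section 6 gives examples, and Section 7 discusses their limits.

## 2. Definitions

Capital letters are variables, small letters are values, and bold letters are sets. The set $\mathrm{An}(\mathbf W)_G$ consists of $\mathbf W$ and its observed ancestors, and $G[\mathbf W]$ is an induced subgraph.

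**Definition 1 (causal graph and model).** A *causal graph* $G$ is a directed acyclic graph on observed vertices $\mathbf V$ and parentless latent vertices $\mathbf U$. A *model* of $G$ gives each $W\in\mathbf V$ a finite state space and a function $f_W$ of its parents and a private random input. A function may ignore some arguments. The latent variables and private inputs are mutually independent, with arbitrary distributions. The model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$.

We write $A\leftrightarrow B$ if $A$ and $B$ have a common latent parent. Semi-Markovian graphs are the case where latent vertices have at most two children. A *district*, or maximal C-component, is a connected component with respect to bidirected edges. An *edge from $\mathbf A$ into $\mathbf C$* is an edge $A\to C$ or $A\leftrightarrow C$ with $A\in\mathbf A$ and $C\in\mathbf C$.

**Definition 2 (latent projection; Verma, 1993).** For $\mathbf W\subseteq\mathbf V$, call a directed path *hidden* if its interior vertices lie in $\mathbf V\setminus\mathbf W$. The graph $L(G,\mathbf W)$ has vertex set $\mathbf W$. It has the edge $A\to B$ if there is a hidden path from $A$ to $B$. It has the edge $A\leftrightarrow B$ if some vertex of $G$ outside $\mathbf W$, called a *source*, has hidden paths to both.

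Throughout, the treatments $\mathbf X$, the outcomes $\mathbf Y$ and the variables to be pruned $\mathbf Z$ are disjoint subsets of $\mathbf V$. We put

$$\mathbf O=\mathbf V\setminus\mathbf Z,\qquad G'=L(G,\mathbf O).$$

We write $P_{\mathbf x}$ for the distribution under $\mathrm{do}(\mathbf x)$. The available studies form a family $\mathcal B$ of subsets of $\mathbf O$ with $\emptyset\in\mathcal B$. For $\mathbf W\supseteq\mathbf O$, the *data on $\mathbf W$* are the distributions $P_{\mathbf b}(\mathbf w\setminus\mathbf b)$ for all $\mathbf B\in\mathcal B$ and all values $\mathbf b$. Purely observational data correspond to $\mathcal B=\{\emptyset\}$.

**Definition 3 (identified set).** Let $M$ be a positive model of $G$. The set $\Theta_{\mathbf W}(M)$ consists of the tables $(P^N_{\mathbf x}(\mathbf y))_{\mathbf x,\mathbf y}$ of all positive models $N$ of $G$ with the same state spaces and the same data on $\mathbf W$ as $M$. The effect is *identifiable* from the data on $\mathbf W$ if this set is always a single point.

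**Definition 4 (lossless pruning).** The set $\mathbf Z$ is *lossless* in $G$ if $\Theta_{\mathbf O}(M)=\Theta_{\mathbf V}(M)$ for every positive model $M$ of $G$.

The inclusion $\Theta_{\mathbf V}(M)\subseteq\Theta_{\mathbf O}(M)$ always holds. Equality preserves the sharp bounds on every function of the effect.

**Definition 5 (instrument).** Let $\mathbf T$ be the district of $G$ containing a treatment $X$. An *instrument* for $X$ is a vertex $I\in\mathbf V\setminus(\mathbf X\cup\mathbf T)$ whose only child in $\mathbf T$ is $X$.

An instrument in this sense may have parents, confounders and other children outside $\mathbf T$, and may affect $\mathbf Y$ through those children. It may be retained or pruned.

## 3. Hedges and Critical Districts

For $\mathbf C\subseteq\mathbf W$ let $Q_{\mathbf W}[\mathbf C]=P_{\mathbf w\setminus\mathbf c}(\mathbf c)$, regarded as a function of $\mathbf w$. We use the following standard facts (Tian, 2002; Tian and Pearl, 2002; see also Richardson et al., 2023).

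**Lemma 6.** *Let $\mathbf A\subseteq\mathbf W\subseteq\mathbf V$ and $H=L(G,\mathbf W)[\mathbf A]$. In every positive model of $G$:*

1. *$Q_{\mathbf W}[\mathbf A]$ is the product of the $Q_{\mathbf W}[\mathbf C]$ over the districts $\mathbf C$ of $H$, and it determines each factor.*
2. *If $\mathbf C=\mathrm{An}(\mathbf C)_H$, then $Q_{\mathbf W}[\mathbf C]=\sum_{\mathbf a\setminus\mathbf c}Q_{\mathbf W}[\mathbf A]$.*

Let $\mathbf Y^*=\mathrm{An}(\mathbf Y)_{G'[\mathbf O\setminus\mathbf X]}$ and let $\mathcal D$ be the set of districts of $G'[\mathbf Y^*]$. Lemma 6 gives

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^*\setminus\mathbf y}\ \prod_{\mathbf D\in\mathcal D}Q_{\mathbf O}[\mathbf D]. \tag{1}$$

The obstacle to computing a factor is a hedge (Shpitser and Pearl, 2006), which we describe by its vertex set.

**Definition 7 (hedge).** A *hedge* for $\mathbf D\in\mathcal D$ is a set $\mathbf F$ with $\mathbf D\subsetneq\mathbf F\subseteq\mathbf O$ such that $G'[\mathbf F]$ has one district and $\mathbf F=\mathrm{An}(\mathbf D)_{G'[\mathbf F]}$.

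**Definition 8 (critical district).** A set $\mathbf D\in\mathcal D$ is *resolved* if some $\mathbf B\in\mathcal B$ is disjoint from $\mathbf D$ and meets every hedge for $\mathbf D$. A district of $G'$ is *critical* if it contains an unresolved member of $\mathcal D$.

For observational data, the critical districts are those that contain a hedge. Every hedge contains a treatment, since otherwise it would lie in $\mathbf Y^*$ and contradict the maximality of $\mathbf D$. Hence every critical district contains a treatment.

**Lemma 9.** *If $\mathbf D$ is resolved, the data on $\mathbf O$ determine $Q_{\mathbf O}[\mathbf D]$. The critical districts can be found in polynomial time.*

**Proof.** This is the usual identification recursion. Take $\mathbf B\in\mathcal B$ disjoint from $\mathbf D$ and start with $\mathbf F=\mathbf O\setminus\mathbf B$. Alternately replace $\mathbf F$ by $\mathrm{An}(\mathbf D)_{G'[\mathbf F]}$ and by the district of $G'[\mathbf F]$ containing $\mathbf D$, until neither step changes it. By Lemma 6, the data determine $Q_{\mathbf O}[\mathbf F]$ at every step.

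Every hedge disjoint from $\mathbf B$ stays inside $\mathbf F$, and the final set is either $\mathbf D$ or a hedge. So the final set is $\mathbf D$ exactly when $\mathbf B$ meets every hedge. ∎

## 4. Lossless Pruning of Variables

Our criterion is the following.

> **(C)** In $G$, there is no edge from $\mathbf Z$ into a critical district of $L(G,\mathbf V\setminus\mathbf Z)$.

We prove that (C) is sufficient, then that it is necessary in the presence of instruments. We then settle two further cases with a single treatment.

**Theorem 10.** *If (C) holds, then $\mathbf Z$ is lossless. More precisely, let $\mathbf S$ be the union of the critical districts. For every positive model $M$, both $\Theta_{\mathbf V}(M)$ and $\Theta_{\mathbf O}(M)$ equal the set of tables*

$$\sum_{\mathbf y^*\setminus\mathbf y}\ \prod_{\mathbf D\in\mathcal D,\ \mathbf D\subseteq\mathbf S}Q^N_{\mathbf O}[\mathbf D]\prod_{\mathbf D\in\mathcal D,\ \mathbf D\not\subseteq\mathbf S}Q^M_{\mathbf O}[\mathbf D], \tag{2}$$

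*where $N$ ranges over the choices of functions and exogenous distributions for the vertices of $\mathbf S$ that satisfy*

$$Q^N_{\mathbf O}[\mathbf S\setminus\mathbf B]=Q^M_{\mathbf O}[\mathbf S\setminus\mathbf B]\quad\text{for all }\mathbf B\in\mathcal B. \tag{3}$$

**Proof.** By (C), all observed parents of $\mathbf S$ lie in $\mathbf O$. A latent parent of $\mathbf S$ has no child in $\mathbf Z$, by (C). It has no child in $\mathbf O\setminus\mathbf S$, because $\mathbf S$ is a union of districts of $G'$. Thus $\mathbf S$ and $\mathbf V\setminus\mathbf S$ have disjoint sets of exogenous inputs. For $\mathbf C\subseteq\mathbf S$ we have $Q_{\mathbf V}[\mathbf C]=Q_{\mathbf O}[\mathbf C]$, and this function depends only on the mechanisms of $\mathbf S$. So (2) and (3) are well defined. Call the set they describe $\Theta$.

Let $N$ be a positive model with the same data on $\mathbf O$ as $M$. The set $\mathbf S\setminus\mathbf B$ is a union of districts of $G'[\mathbf O\setminus\mathbf B]$, so Lemma 6 gives (3). Every $\mathbf D\not\subseteq\mathbf S$ is resolved, so its factor is the same in $N$ and $M$. By (1), $\Theta_{\mathbf O}(M)\subseteq\Theta$.

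Conversely, let $N$ satisfy (3). Form a model $N'$ with the mechanisms of $N$ on $\mathbf S$ and those of $M$ elsewhere. The two parts have independent exogenous inputs, so for every $\mathbf B\in\mathcal B$,

$$P^{N'}_{\mathbf b}(\mathbf v\setminus\mathbf b)=Q^N_{\mathbf O}[\mathbf S\setminus\mathbf B]\;Q^M_{\mathbf V}[\mathbf V\setminus(\mathbf S\cup\mathbf B)]=P^M_{\mathbf b}(\mathbf v\setminus\mathbf b).$$

Hence $N'$ is positive and has the same data on $\mathbf V$ as $M$. By (1) and Lemma 9, its effect is (2). Therefore $\Theta\subseteq\Theta_{\mathbf V}(M)\subseteq\Theta_{\mathbf O}(M)$. ∎

The quantities of $M$ in (2) and (3) are computed from the data on $\mathbf O$. The bounding problem thus involves neither the values nor the mechanisms of $\mathbf Z$.

For the converse we construct models whose variables are tuples of *coordinates*, with arithmetic modulo an integer. We use the following conventions.

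- A *noise term* is a private random variable that equals $0$ with probability $1-\eta$ and is otherwise uniform on the nonzero residues, where $0<\eta<1/2$. Each noise term is independent of all others. Its law is symmetric, so its sign is immaterial.
- A coordinate or variable is *idle* if it is a private uniform variable that no function uses. When two models are built together, a coordinate introduced in only one of them is idle in the other. A vertex that receives no coordinate is given an idle one.
- To *send* a value along a directed path, we give each interior vertex a new coordinate, equal to the value it receives plus a noise term.

Every coordinate below is a private uniform variable or contains a noise term of its own. All the models are therefore positive.

We also use additive secret sharing. Let $\mathbf C\subseteq\mathbf O$ be connected by bidirected edges of $G'[\mathbf C]$, and choose a spanning tree of such edges. For each tree edge, a source generates a new uniform value and sends it along hidden paths to both ends. If the source is observed, this value is a new coordinate. One end adds what it receives and the other subtracts it. The *share* $\sigma_W$ of $W\in\mathbf C$ is its resulting total plus a noise term.

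The signed incidence map of a tree is a bijection onto the vectors with sum zero. Hence:

> **(S)** The sum of the shares is a sum of noise terms. Given all noise terms, the vector of shares is uniform among vectors with that sum. In particular, the shares of any proper subset of $\mathbf C$ are then independent and uniform.

Interventions on $\mathbf O$ do not affect the shares.

The next lemma refines known non-identifiability results (Shpitser and Pearl, 2006; Lee et al., 2019; Kivva et al., 2022), and its hedge layers adapt the parity construction of Shpitser and Pearl. The additional property we need is that the treatments are idle in one of the two models.

**Lemma 11.** *Let $\mathbf S$ be a critical district. There are positive models $M_1,M_2$ with the same state spaces and the same data on $\mathbf O$, and an event $E$ determined by $\mathbf Y$, such that:*

1. *All treatments have the same number $m\ge2$ of values, one of which is denoted by $0$.*
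2. *All treatments are idle in $M_1$, and those outside $\mathbf S$ are idle in $M_2$.*
3. *$P^{M_1}_{\mathbf 0}(E)\ne P^{M_2}_{\mathbf 0}(E)$, where the subscript denotes $\mathrm{do}(\mathbf X=\mathbf 0)$.*

*If $\mathcal B=\{\emptyset\}$, then for any $\varepsilon>0$ we can arrange that $P^{M_1}_{\mathbf 0}(E)\ge1-\varepsilon$ and $P^{M_2}_{\mathbf 0}(E)\le\varepsilon$.*

**Proof.** Fix an unresolved $\mathbf D\subseteq\mathbf S$. All its hedges lie in $\mathbf S$.

*Hedge layers.* Let $\mathbf F$ be a hedge for $\mathbf D$. For each $W\in\mathbf F\setminus\mathbf D$, choose a child $c(W)$ on a shortest directed path to $\mathbf D$ in $G'[\mathbf F]$. Take new shares on $\mathbf F$ and define recursively

$$\alpha_W=\sigma_W+\sum_{W':\,c(W')=W}(\alpha_{W'}\text{ as received by }W).$$

For $W\notin\mathbf D$, the value $\alpha_W$ is a coordinate of $W$ and is sent to $c(W)$ along a hidden path. For $W\in\mathbf D$, it is only a quantity available to $f_W$. Put $s=\sum_{W\in\mathbf D}\alpha_W$. Under any intervention on a subset of $\mathbf O$, and given the noise terms, the following hold.

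- **(H1)** The non-intervened coordinates $\alpha_W$, together with the $\alpha_W$ of any proper subset of $\mathbf D$, are independent and uniform.
- **(H2)** If no vertex of $\mathbf F\setminus\mathbf D$ is intervened on, $s$ is the sum of the noise terms of the layer. Otherwise $s$ is uniform.

For (H1), the listed quantities arise by an invertible triangular transformation from the shares of a proper subset of $\mathbf F$. For (H2), expand the recursion. Up to constants and noise terms, $s$ is the sum of the shares of those $W$ whose chain $W,c(W),\dots$ has no intervened vertex outside $\mathbf D$. These vertices form all of $\mathbf F$ in the first case and a nonempty proper subset in the second. Both claims now follow from (S).

Every hedge contains a treatment, so $s$ is uniform under $\mathrm{do}(\mathbf X=\mathbf 0)$.

*Observational data.* Suppose $\mathcal B=\{\emptyset\}$ and work modulo $m$. In $M_2$, build one hedge layer and give each $W\in\mathbf D$ the coordinate $\beta_W=\alpha_W$. In $M_1$, let the $\beta_W$ be new shares on $\mathbf D$, and leave the coordinates of the layer idle. Treatments outside the hedge get one idle coordinate.

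In both models $\sum\beta_W$ is a sum of noise terms. Add noise terms to one $\beta_W$ in one model so that their numbers agree. By (S), (H1) and (H2), in both models the coordinates $\alpha$ and $\beta$ are uniform given $\sum\beta_W$, and this sum has the same law. So the data on $\mathbf O$ agree. Under $\mathrm{do}(\mathbf X=\mathbf 0)$, the sum is uniform in $M_2$ and remains a sum of noise terms in $M_1$.

*General data.* Work modulo $2$. Let $\mathbf B_1,\dots,\mathbf B_\ell$ be the members of $\mathcal B$ disjoint from $\mathbf D$. They include $\emptyset$. Since $\mathbf D$ is unresolved, for each $h$ there is a hedge $\mathbf F_h$ disjoint from $\mathbf B_h$.

In $M_2$, build an independent layer for each $\mathbf F_h$, with quantities $\alpha_{h,W}$ and $s_h$ and with $n_h$ noise terms. Pad every treatment with idle coordinates so that it has $m=2^\ell$ values. Choose $p_h\in(0,1)$ with

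$$(1-p_h)^{|\mathbf D|}=(1-2\eta)^{n_h}\,p_h^{|\mathbf D|}. \tag{4}$$

Each $W\in\mathbf D$ draws independent private bits $\lambda_{h,W}$ that equal $1$ with probability $p_h$. Fix $W_0\in\mathbf D$, take new shares $\sigma'$ on $\mathbf D$, and give $W\in\mathbf D$ the coordinate

$$\beta_W=\sigma'_W+\sum_{h=1}^{\ell}\lambda_{h,W}\bigl(\alpha_{h,W}+1\{W=W_0\}\bigr).$$

In $M_1$ all these coordinates are idle.

In $M_2$, the sum $\sum\beta_W$ equals $\sum_h\gamma_h$ plus independent noise, where

$$\gamma_h=\sum_{W\in\mathbf D}\lambda_{h,W}\bigl(\alpha_{h,W}+1\{W=W_0\}\bigr).$$

If the bits $\lambda_{h,W}$ are all $0$, then $\gamma_h=0$. If they are all $1$, then $\gamma_h=s_h+1$. Otherwise, by (H1), $\gamma_h$ is uniform given the coordinates of layer $h$ in $\mathbf O$.

Consider an intervention on $\mathbf B_h$. By (H1) and (H2), $s_h$ is a sum of $n_h$ noise terms and is independent of those coordinates. By (4), the conditional mean of $(-1)^{\gamma_h}$ given them is zero. The layers are independent, so $\sum\beta_W$ is uniform given all the coordinates $\alpha$. By (S) and (H1), all non-intervened coordinates in $\mathbf O$ are then independent and uniform.

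If instead $\mathbf B\in\mathcal B$ meets $\mathbf D$, the non-intervened $\beta_W$ involve a proper subset of the shares $\sigma'$. The same conclusion follows from (S) and (H1). So the data on $\mathbf O$ agree with those of $M_1$.

Under $\mathrm{do}(\mathbf X=\mathbf 0)$, every $s_h$ is uniform, so $(-1)^{\gamma_h}$ has mean $(1-p_h)^{|\mathbf D|}>0$. Hence $(-1)^{\sum\beta_W}$ has positive mean in $M_2$ and mean zero in $M_1$.

*Passing to the outcomes.* In either construction, each $W\in\mathbf D$ has a directed path to $\mathbf Y$ in $G$ that avoids $\mathbf X$. In both models, send $\beta_W$ along this path, and let the last vertex store what it receives, plus a noise term, as a new coordinate. If $W\in\mathbf Y$, use $\beta_W$ itself.

In every study, the new coordinates have the same conditional law given the old ones in both models, and this law depends only on $\beta$. So the data on $\mathbf O$ still agree.

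Let $E$ be the event that the stored values sum to zero. Under $\mathrm{do}(\mathbf X=\mathbf 0)$, their sum is $\sum\beta_W$ plus independent noise. In the general construction, $P^{M_1}_{\mathbf 0}(E)=1/2<P^{M_2}_{\mathbf 0}(E)$. In the observational construction, $P^{M_2}_{\mathbf 0}(E)=1/m$, and $P^{M_1}_{\mathbf 0}(E)\to1$ as $\eta\to0$. Taking $m$ large and $\eta$ small proves the last claim. ∎

We next modify $M_1$ so that the instruments control the treatments in a way that is visible only when $\mathbf Z$ is measured. The idea is related to the equality case of the instrumental inequality (Pearl, 1995; Kitagawa, 2021), in which the groups treated under different instrument values exhaust the population.

**Lemma 12.** *Let $\mathbf S,M_1,M_2,E$ be as in Lemma 11. Suppose that there is an edge from $\mathbf Z$ into $\mathbf S$, and that every treatment in $\mathbf S$ has an instrument. For every $\varepsilon>0$ there are positive models $M,M'$, whose state spaces are equal and extend those of $M_1$ by new coordinates, such that:*

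1. *$M$ and $M'$ have the same data on $\mathbf O$, and $P^{M'}_{\mathbf 0}(E)=P^{M_2}_{\mathbf 0}(E)$.*
2. *Every model $N$ of $G$ with $P^N(\mathbf v)=P^M(\mathbf v)$ satisfies $|P^N_{\mathbf 0}(E)-P^{M_1}_{\mathbf 0}(E)|\le\varepsilon$.*

**Proof.** Identify the values of each treatment with the residues modulo $m$, preserving $0$. New coordinates are residues modulo $m$. New noise terms have their own parameter $\eta$, which tends to zero while $M_1$ and $M_2$ stay fixed. Put $\mathbf X_S=\mathbf X\cap\mathbf S$.

*Construction.* Let $\mathbf C$ be a district of the induced subgraph $G[\mathbf S]$. There is an edge from $\mathbf Z$ into $\mathbf C$. Otherwise $\mathbf C$ has no parent in $\mathbf Z$, and its latent parents have all their children in $\mathbf C$. Then $\mathbf C$ is a district of $G'$, so $\mathbf C=\mathbf S$, contrary to the hypothesis. Choose such an edge, from $Z_{\mathbf C}\in\mathbf Z$ into $A_{\mathbf C}\in\mathbf C$.

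We obtain $M$ from $M_1$ as follows.

1. Take new shares on each $\mathbf C$, using only bidirected edges of $G$ with their latent parents as sources.
2. Give $Z_{\mathbf C}$ a new coordinate $\mu_{\mathbf C}$. If the chosen edge is directed, $\mu_{\mathbf C}$ is private and uniform, and $A_{\mathbf C}$ adds it to its share. If the edge is bidirected, the common latent parent generates a new uniform value. Then $A_{\mathbf C}$ adds this value to its share, and $\mu_{\mathbf C}$ is this value plus a noise term.
3. For each $X\in\mathbf X_S$, give one instrument of $X$ a new private uniform coordinate $\kappa_X$.
4. Give each $W\in\mathbf S\setminus\mathbf X$ a new coordinate $r_W$ equal to its share. Redefine each $X\in\mathbf X_S$ as its share plus $\kappa_X$, and write $r_X$ for its value.
5. Redefine each treatment outside $\mathbf S$ as a noise term.

The treatments are idle in $M_1$, so these changes do not affect the old coordinates of other vertices. In particular $P^M_{\mathbf 0}(E)=P^{M_1}_{\mathbf 0}(E)$. When all new noise terms vanish, each $\mathbf C$ satisfies

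$$\sum_{W\in\mathbf C}r_W=\mu_{\mathbf C}+\sum_{X\in\mathbf C\cap\mathbf X}\kappa_X. \tag{5}$$

Obtain $M'$ from $M_2$ by adding the new coordinates as idle ones and applying step 5.

By (S), the uniform value added in step 2 makes all shares on $\mathbf C$ independent and uniform. That value enters no other coordinate in $\mathbf O$. Thus in $M$, under any intervention on a subset of $\mathbf O$, the non-intervened $r_W$ are independent, uniform, and independent of all other coordinates in $\mathbf O$. On $\mathbf O$, steps 1–4 therefore have the same result as adding idle coordinates to $M_1$. Claim 1 follows.

*Recovering one district.* Let $N$ be any model with $P^N(\mathbf v)=P^M(\mathbf v)$. By Lemma 6, $Q_{\mathbf V}[\mathbf T]$ is the same in $N$ and $M$ for every district $\mathbf T$ of $G$. Fix $\mathbf T$ such that $\mathbf X_T=\mathbf T\cap\mathbf X_S$ has $n\ge1$ members, and fix a configuration $\mathbf v$ in which $\mathbf X_S=\mathbf 0$.

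For a vector of residues $k=(k_X)_{X\in\mathbf X_T}$, let $\mathbf v^k$ be $\mathbf v$ with each $\kappa_X$ set to $k_X$. Only vertices outside $\mathbf T$ are changed. Let $\mathbf t^k$ be the random solution of the equations of $\mathbf T$ in $N$ when all other observed vertices are held at $\mathbf v^k$. We use the same exogenous inputs for every $k$.

The law of each $\mathbf t^k$ is given by $Q_{\mathbf V}[\mathbf T]$, so it is the same as in $M$. Let $\Omega$ be the event that (5) holds for every $\mathbf C\subseteq\mathbf T$ and every $k$. If $c$ is the number of new noise terms, a union bound gives

$$\Pr(\Omega)\ge1-m^nc\eta .$$

We claim that on $\Omega$ the map from $k$ to the values of $\mathbf X_T$ in $\mathbf t^k$ is a bijection.

First let $k$ and $k'$ differ only at $X$. The instrument of $X$ has no other child in $\mathbf T$. If $X$ had the same value in $\mathbf t^k$ and $\mathbf t^{k'}$, we would therefore have $\mathbf t^k=\mathbf t^{k'}$. In equation (5) for the set $\mathbf C$ containing $X$, every term except $\kappa_X$ would then be unchanged, which is impossible.

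Now let $k\ne k'$ be arbitrary, and let $X$ be the first treatment, in a topological order, at which they differ. The value of $X$ does not depend on the entries belonging to later treatments. By the previous paragraph, $X$ takes different values under $k$ and $k'$. The map is thus injective between two sets of size $m^n$, which proves the claim.

Let $\mathbf t^\circ$ solve the equations of $\mathbf T\setminus\mathbf X_T$ with all other observed vertices held at $\mathbf v$. Replacing $\mathbf v$ by $\mathbf v^k$ does not change $\mathbf t^\circ$, by Definition 5. On $\Omega$, exactly one $k$ gives $\mathbf X_T=\mathbf 0$, and for that $k$ we have $\mathbf t^k=(\mathbf 0,\mathbf t^\circ)$. Hence on $\Omega$,

$$1\{\mathbf t^\circ=\mathbf v_{\mathbf T\setminus\mathbf X_T}\}=\sum_k1\{\mathbf t^k=\mathbf v_{\mathbf T}\}.$$

Both sides always lie between $0$ and $m^n$. Taking expectations gives

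$$\Bigl|Q^N_{\mathbf V}[\mathbf T\setminus\mathbf X_T](\mathbf v)-\sum_kQ^M_{\mathbf V}[\mathbf T](\mathbf v^k)\Bigr|\le m^{2n}c\eta. \tag{6}$$

This holds for every admissible $N$, including $M$.

*Recovering the effect.* The distribution under $\mathrm{do}(\mathbf X_S=\mathbf 0)$ is $\prod_{\mathbf T}Q_{\mathbf V}[\mathbf T\setminus\mathbf X_S]$, with the product over the districts of $G$. Factors with $\mathbf T\cap\mathbf X_S=\emptyset$ agree in $N$ and $M$, and the others differ by $O(\eta)$ by (6). The state spaces do not depend on $\eta$. So the two distributions differ by $O(\eta)$ in total variation, uniformly in $N$.

Under this intervention, the remaining treatments are all zero with probability $1-O(\eta)$ in $M$, and hence in $N$. On that event, also setting them to zero changes nothing. Therefore $|P^N_{\mathbf 0}(E)-P^M_{\mathbf 0}(E)|=O(\eta)$, uniformly in $N$. Claim 2 follows for small $\eta$. ∎

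**Theorem 13.** *Suppose that there is an edge from $\mathbf Z$ into a critical district in which every treatment has an instrument. Then $\mathbf Z$ is not lossless.*

*If $\mathcal B=\{\emptyset\}$, then for every $\varepsilon>0$ there are a positive model $M$, a value $\mathbf x$ and an event $E$ determined by $\mathbf Y$ such that $P_{\mathbf x}(E)\ge1-\varepsilon$ throughout $\Theta_{\mathbf V}(M)$, while $P_{\mathbf x}(E)\le\varepsilon$ for some member of $\Theta_{\mathbf O}(M)$.*

**Proof.** Take $M_1,M_2,E$ from Lemma 11, and apply Lemma 12 with a tolerance smaller than $|P^{M_1}_{\mathbf 0}(E)-P^{M_2}_{\mathbf 0}(E)|$. The effect of $M'$ lies in $\Theta_{\mathbf O}(M)$ but not in $\Theta_{\mathbf V}(M)$. For the second statement, apply both lemmas with tolerance $\varepsilon/2$. ∎

Let $G^+$ be $G$ with a new retained vertex $I_X$ for each treatment $X$, whose only edge is $I_X\to X$. This graph describes a study in which the treatments are encouraged at random and compliance is unrestricted.

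**Corollary 14.** *For every causal graph $G$ and every family $\mathcal B$:*

1. *Condition (C) holds if and only if $\mathbf Z$ is lossless in $G^+$.*
2. *Suppose that every treatment has an instrument in $G$, or that the effect is identifiable from the data on $\mathbf V$. Then (C) holds if and only if $\mathbf Z$ is lossless in $G$.*

**Proof.** The new vertices of $G^+$ lie outside $\mathbf Y^*$ and are singleton districts of the projection. So they change neither the critical districts nor (C). Theorems 10 and 13 give claim 1 and the first case of claim 2.

In the second case, if $\mathbf Z$ is lossless then the effect is identifiable from the data on $\mathbf O$. By Lemma 11 there is no critical district, so (C) holds. The converse is Theorem 10. ∎

In particular, (C) permits every pruning that keeps an identifiable effect identifiable. We can also determine exactly when the rule in Theorem 9 of Tikka and Karvanen (2018) is lossless for one treatment. The vertex $I$ below may be confounded with the treatment.

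**Theorem 15.** *Let $\mathbf X=\{X\}$. Suppose that $\mathbf Z$ contains a parent $I$ of $X$ such that every path from $I$ to $\mathbf Y$ passes through $X$. Then $\mathbf Z$ is lossless if and only if the effect is identifiable from the data on $\mathbf O$. If it is not, and $\mathcal B=\{\emptyset\}$, the second conclusion of Theorem 13 holds.*

**Proof.** Identifiability from the data on $\mathbf O$ implies losslessness. Otherwise, by (1) and Lemma 9, there is a critical district. Take $M_1,M_2,E$ from Lemma 11.

Obtain $M$ from $M_1$ by giving $I$ a new private uniform coordinate $\kappa$ and redefining $X$ as $\kappa$ plus a noise term with a new parameter $\eta$. Obtain $M'$ from $M_2$ by adding $\kappa$ as an idle coordinate. Since $I\in\mathbf Z$, the data on $\mathbf O$ agree.

Let $N$ have the same observational distribution as $M$. After the edges into $X$ are deleted, $I$ and $\mathbf Y$ have no common ancestor, observed or latent. So in $N$, the coordinate $\kappa$ is independent of the value of $\mathbf Y$ under $\mathrm{do}(X=0)$. That value is the observed one whenever $X=0$. Conditioning on $\kappa=0$ gives

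$$\bigl|P^N_0(E)-P^M(E\mid\kappa=0)\bigr|\le P^M(X\ne0\mid\kappa=0)=\eta .$$

Since $P^M(E\mid\kappa=0)=P^{M_1}_0(E)$, we conclude as in Theorem 13. ∎

The instrument assumption in Theorem 13 cannot simply be dropped. Jonzon et al. (2025, Section 4.1) observe that a measured common cause of a confounded treatment and outcome need not improve the bounds. When the treatment and outcome are confounded only with each other, we can list all exceptions. The rest of the graph is arbitrary.

**Theorem 16.** *Let $\mathbf X=\{X\}$, $\mathbf Y=\{Y\}$ and $\mathcal B=\{\emptyset\}$, and suppose that $\{X,Y\}$ is a district of $G$. If $X$ and all its observed parents are parents of $Y$, then every $\mathbf Z$ is lossless. Otherwise $\mathbf Z$ is lossless if and only if (C) holds.*

**Proof.** In the first case, take any positive model and include all exogenous inputs of $X$ in a latent parent shared with $Y$. The function $f_Y$ can now compute the value $X^*$ that $f_X$ would return. Modify $f_Y$ so that, when its argument $x$ differs from $X^*$, it returns a draw from an arbitrary distribution $\nu_x$. The observational distribution is unchanged, and the effect becomes

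$$P_x(y)=P(x,y)+(1-P(x))\,\nu_x(y).$$

Every compatible effect has this form, because $P_x(y)\ge P(x,y)$. The identified set therefore depends only on $P(x,y)$, and every $\mathbf Z$ is lossless.

Now suppose the first case does not apply. If the edge $X\to Y$ is absent, $G$ has no hedge and the effect is identifiable. If it is present, some observed parent of $X$ is not a parent of $Y$, and this parent is an instrument. Corollary 14 covers both possibilities. ∎

## 5. Lossless Pruning Algorithm

The critical districts depend on $\mathbf Z$, because projection can create hedges and merge districts. Nevertheless, one pass through the variables is enough.

**Algorithm 1.** Lossless pruning.

**Input:** a causal graph $G$, treatments $\mathbf X$, outcomes $\mathbf Y$ and studies $\mathcal B$.

**Output:** a set $\mathbf Z$ to be pruned.

1. Let $\mathbf Z=\emptyset$.
2. For each $W\in\mathbf V$ outside $\mathbf X$, $\mathbf Y$ and the members of $\mathcal B$:
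   - Compute the critical districts of $L(G,\mathbf V\setminus(\mathbf Z\cup\{W\}))$.
   - If there is no edge from $\mathbf Z\cup\{W\}$ into any of them, add $W$ to $\mathbf Z$.
3. Return $\mathbf Z$.

**Corollary 17.** *Algorithm 1 runs in polynomial time and returns a lossless set. No proper superset of its output is lossless in $G^+$. Under either hypothesis of Corollary 14(2), no proper superset is lossless in $G$.*

**Proof.** Lemma 9 gives the running time and Theorem 10 gives losslessness.

If $\mathbf Z'\subseteq\mathbf Z$, then $\Theta_{\mathbf V}\subseteq\Theta_{\mathbf V\setminus\mathbf Z'}\subseteq\Theta_{\mathbf V\setminus\mathbf Z}$. So in any graph, subsets of lossless sets are lossless. Applying this in $G^+$ and using Corollary 14(1) shows that (C) is inherited by subsets. A vertex that was rejected therefore cannot belong to any superset of the output that satisfies (C). Corollary 14 gives both maximality claims. ∎

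## 6. Examples on Lossless Pruning

Consider observational data and the graph with edges

$$W_1\to I\to X\to A\to W_2\to Y,\qquad A\leftarrow W_3\to W_4\to Y,\qquad X\leftrightarrow A\leftrightarrow W_5 .$$

For $\mathbf Z=\{W_1,W_2,W_4\}$, the only hedge in the projection is $\{X,A\}$, and the critical district is $\{X,A,W_5\}$. No edge from $\mathbf Z$ enters it, so $\mathbf Z$ is lossless.

Each of $I$, $W_3$ and $W_5$ violates (C) when pruned alone. So does $A$, whose removal creates the hedge $\{X,W_2\}$. Since $I$ is an instrument, $\{W_1,W_2,W_4\}$ is the unique maximal lossless set.

Applied to this graph, the rules of Tikka and Karvanen (2018) remove $W_1$, $I$ and the non-ancestor $W_5$. For the purpose of bounding the effect, they discard two informative variables and keep two redundant ones.

Experiments can permit more pruning. In the graph $W\to X\to Y\leftarrow Z$ with $X\leftrightarrow W\leftrightarrow Y$, the vertex $Z$ has an edge into the hedge $\{W,X,Y\}$. If $\{W\}\in\mathcal B$, this only hedge is met, no district is critical, and $Z$ is lossless.

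Finally, Jonzon et al. (2025, Section 6) simulate six instrumental variable graphs with a covariate. They find no gain from the covariate in the two graphs where it is adjacent only to the instrument. They find a gain in the four where it is a parent of the treatment. Condition (C) divides the six graphs in the same way.

## 7. Discussion

Earlier pruning rules are sufficient conditions for preserving identifiability. Condition (C) preserves the whole identified set, and it is necessary and sufficient when the treatments have instruments. For observational data in such graphs, a pruning either loses nothing for any distribution or loses almost everything for some distribution.

We have not classified every graph without instruments. In such graphs (C) is always sufficient, and it is the weakest condition that remains valid when instruments are added. Theorem 16 shows that further lossless prunings can exist and finds all of them in one class of graphs. The general case remains open.

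Losslessness here refers to all finite state spaces, and our counterexamples use variables with several coordinates. Restricting all variables to be binary might allow more pruning. We also assume that every study measures the same variables, whereas the sufficient conditions of Tabell et al. (2026) for preserving identifiability allow partially overlapping studies.
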